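\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\begin{center}
{\large\bf Generalized spectrum of second order differential operators\\
with continuous coefficients: a short proof}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip24pt

{\bf Abstract.}
Let a real symmetric matrix function $K$ be continuous on the closure of a
bounded domain. In two and three dimensions, the spectrum of
$\nabla\cdot K\nabla$ preconditioned by the Dirichlet Laplacian is known to be
the convex hull of the eigenvalues of $K$. We give a short self-contained proof,
which works in every dimension and needs no regularity of the boundary.
Adding a constant skew-symmetric matrix to $K$ does not change the operator,
but it can turn any number between the extreme eigenvalues of $K(\bm{x}^0)$
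into an eigenvalue of the matrix. The Cauchy--Schwarz inequality and one
cut-off plane wave then place this number in the spectrum. The gaps between
the eigenvalues of $K$ thus need no separate argument.

\section{Introduction}

When the Laplacian is used to precondition a diffusion problem, the spectrum
of the resulting operator reflects the values of the diffusion coefficient.
For a continuous scalar coefficient, it contains the range of the
coefficient~\cite{NTH2009}. For a symmetric tensor $K$ continuous on the
closure of a bounded Lipschitz domain, it is the convex hull of all eigenvalues
of $K$. This formula appears in~\cite{GNS2020,NS2024} for two dimensions and
in~\cite{P2023} for three.

The arguments of~\cite{GNS2020,P2023} have three stages. Concentrating
functions show that the eigenvalues of $K$ lie in the spectrum, solutions of a
wave equation fill the gaps between them for locally constant $K$, and a
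perturbation argument passes to continuous $K$. The second stage is delicate.
Bul\'\i\v{c}ek, Nielsen, and Strako\v{s}~\cite{BNS2026} observed that the
local solutions, extended by zero, are not weak solutions in the whole domain.
They repaired the two-dimensional proof by several pages of estimates for a
Weyl sequence. Extension by zero is also used in~\cite[Lemma~2.3]{P2023}.
The work closest to ours is by Alberti, Brown, Marletta, and
Wood~\cite{ABMW2019}. Their description of the essential spectrum of a
divergence form pencil with continuous coefficients in effect contains the
three-dimensional formula. As we recall it, their proof freezes the
coefficient, applies the second order operator to a plane wave with a rescaled
cut-off, and estimates the result in $H^{-1}$, with the frequency tied to the
radius of the cut-off.

Our contribution is a simpler proof. We add a suitable constant
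skew-symmetric matrix to $K$, after which it is enough to compute the gradient
of a test function and bound it pointwise. The ingredients are classical.
Testing an inequality with plane waves is the usual way of showing that
ellipticity is necessary for it. Constant skew-symmetric matrices give the
simplest null Lagrangians, familiar from the translation method for
composites~\cite{M2002}, and the underlying cancellation of mixed derivatives
also occurs in the last estimate of~\cite{BNS2026}. The Cauchy--Schwarz step
and the easy inclusion (Lemma~\ref{lem24}) are as in~\cite{GNS2020,P2023}.

Section~\ref{s21} fixes the setting and states Theorem~\ref{t1}.
Section~\ref{s22} contains its complete proof, with the only construction in
Lemma~\ref{lem22}. We close by explaining what the skew-symmetric matrix saves.

\section{Characterization of the spectrum}

\subsection{Notation}\label{s21}

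Let $\Omega\subset\mathbb{R}^d$, $d\ge1$, be a bounded domain, that is, a
nonempty bounded connected open set. The problem under consideration is
\begin{equation}\nonumber
\nabla\cdot K\nabla u=\lambda\triangle u\quad\text{in }\Omega,
\qquad u=0\quad\text{on }\partial\Omega,
\end{equation}
where $K:\Omega\to\mathbb{R}^{d\times d}$ is symmetric, measurable, and
essentially bounded. The eigenvalues of $K(\bm{x})$, in any order, are
$\kappa_1(\bm{x}),\dots,\kappa_d(\bm{x})$. For diagonal $K$ they are the
diagonal entries.

Function spaces are complex. We write $\bm{y}\cdot\bm{z}=\sum_j y_jz_j$, and
use $|\cdot|$ for the Euclidean norm and $\Vert\cdot\Vert$ for the
$L^2(\Omega)$ norm. The operators
$\mathcal{L},\mathcal{A}:H_0^1(\Omega)\to H^{-1}(\Omega)$ are given by
\begin{equation}\nonumber
\langle\mathcal{L}u,v\rangle=\int_\Omega\nabla u\cdot\nabla\overline{v},
\qquad
\langle\mathcal{A}u,v\rangle=\int_\Omega K\nabla u\cdot\nabla\overline{v}.
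\end{equation}
By the Friedrichs inequality, $H_0^1(\Omega)$ is a Hilbert space with the inner
product $(u,v)_{\mathcal L}=\langle\mathcal{L}u,v\rangle$ and the norm
$\Vert u\Vert_{\mathcal L}=\Vert\nabla u\Vert$. The preconditioned operator
satisfies
\begin{equation}\label{T}
(\mathcal{L}^{-1}\mathcal{A}u,v)_{\mathcal L}
=\int_\Omega K\nabla u\cdot\nabla\overline{v},
\qquad u,v\in H_0^1(\Omega),
\end{equation}
so it is bounded and self-adjoint. Its spectrum
${\rm sp}(\mathcal{L}^{-1}\mathcal{A})$ consists of those
$\lambda\in\mathbb{C}$ for which
$\mathcal{L}^{-1}\mathcal{A}-\lambda\mathcal{I}$ has no bounded inverse.
We use one standard fact: the spectrum of a bounded self-adjoint operator is
a closed set, contained in the closed interval between the infimum and the
supremum of its Rayleigh quotient; see, e.g., \cite[Section~6.5]{F1982}.

The following statement contains~\cite[Theorem~2.1]{P2023}, where $d=3$, $K$
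is diagonal, and $\partial\Omega$ is Lipschitz, and also the extension to
symmetric $K$ indicated there.

\begin{thm}\label{t1}
Let $\Omega\subset\mathbb{R}^d$, $d\ge1$, be a bounded domain, and let $K$ be
real, symmetric, and continuous on $\overline{\Omega}$. Then
\begin{equation}\nonumber
{\rm sp}(\mathcal{L}^{-1}\mathcal{A})
={\rm Conv}\big(\cup_{i=1}^d\kappa_i(\overline{\Omega})\big).
\end{equation}
\end{thm}
\begin{proof}
The two inclusions are Lemmas~\ref{lem23} and~\ref{lem24} below.
\end{proof}

\subsection{Proof of the $d$-dimensional case}\label{s22}

\begin{lem}\label{lem22}
Let $\bm{\xi}\in\mathbb{R}^d$ be a unit vector, and let
$\bm{x}\mapsto K(\bm{x})\bm{\xi}$ be continuous at $\bm{x}^0\in\Omega$. Then
$\lambda=\bm{\xi}\cdot K(\bm{x}^0)\bm{\xi}$ belongs to
${\rm sp}(\mathcal{L}^{-1}\mathcal{A})$.
\end{lem}
\begin{proof}
Put
\begin{equation}\nonumber
\bm{\eta}=K(\bm{x}^0)\bm{\xi},\qquad
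S=\bm{\xi}\bm{\eta}^T-\bm{\eta}\bm{\xi}^T,\qquad
M(\bm{x})=K(\bm{x})+S-\lambda I.
\end{equation}
Since $S\bm{\xi}=\lambda\bm{\xi}-\bm{\eta}$, we have
$M(\bm{x})\bm{\xi}=K(\bm{x})\bm{\xi}-K(\bm{x}^0)\bm{\xi}$, which tends to zero
as $\bm{x}\to\bm{x}^0$.

Let $u\in C_c^\infty(\Omega)$ and
$w=(\mathcal{L}^{-1}\mathcal{A}-\lambda\mathcal{I})u$. As $S$ is constant and
skew-symmetric, $\nabla\cdot S\nabla u=\sum_{j,k}S_{jk}\partial_j\partial_ku=0$,
and so $\int_\Omega S\nabla u\cdot\nabla\overline{w}=0$. By~\eqref{T} and the
Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\Vert w\Vert_{\mathcal L}^2
=\int_\Omega(K-\lambda I)\nabla u\cdot\nabla\overline{w}
=\int_\Omega M\nabla u\cdot\nabla\overline{w}
\le\Vert M\nabla u\Vert\,\Vert w\Vert_{\mathcal L}.
\end{equation}

Given $\varepsilon>0$, fix a real $\phi\in C_c^\infty(\Omega)$ with
$\Vert\phi\Vert=1$, supported so close to $\bm{x}^0$ that
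$\Vert\phi M\bm{\xi}\Vert\le\varepsilon$. For $t>0$ take
$u=e^{{\rm i}t\bm{\xi}\cdot\bm{x}}\phi$. Then
$\nabla u=e^{{\rm i}t\bm{\xi}\cdot\bm{x}}(\nabla\phi+{\rm i}t\phi\bm{\xi})$,
so $\Vert u\Vert_{\mathcal L}\ge t$ because $\phi$ is real,
and~\eqref{cs} gives
\begin{equation}\nonumber
\frac{\Vert(\mathcal{L}^{-1}\mathcal{A}-\lambda\mathcal{I})u\Vert_{\mathcal L}}
{\Vert u\Vert_{\mathcal L}}
\le\frac{\Vert M\nabla u\Vert}{t}
\le\frac{\Vert M\nabla\phi\Vert}{t}+\varepsilon.
\end{equation}
This is less than $2\varepsilon$ for large $t$. Since $\varepsilon$ was
arbitrary, $\mathcal{L}^{-1}\mathcal{A}-\lambda\mathcal{I}$ has no bounded
inverse.
\end{proof}

\begin{lem}\label{lem23}
If $K$ is continuous on $\overline{\Omega}$, then
${\rm Conv}(\cup_{i=1}^d\kappa_i(\overline{\Omega}))\subset
{\rm sp}(\mathcal{L}^{-1}\mathcal{A})$.
\end{lem}
\begin{proof}
The set
$W=\{\bm{\xi}\cdot K(\bm{x})\bm{\xi};\ \bm{x}\in\Omega,\
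\bm{\xi}\in\mathbb{R}^d,\ |\bm{\xi}|=1\}$
is an interval, being a continuous image of a connected set (for $d=1$ it is
$K(\Omega)$). The interval $\overline{W}$ contains every $\kappa_i(\bm{x})$
with $\bm{x}\in\overline{\Omega}$: take for $\bm{\xi}$ a corresponding unit
eigenvector and approach $\bm{x}$ from $\Omega$. Hence it contains their convex
hull. By Lemma~\ref{lem22}, the spectrum contains $W$ and, being closed, also
$\overline{W}$.
\end{proof}

\begin{lem}\label{lem24}
If $K$ is continuous on $\overline{\Omega}$, then
${\rm sp}(\mathcal{L}^{-1}\mathcal{A})\subset
{\rm Conv}(\cup_{i=1}^d\kappa_i(\overline{\Omega}))$.
\end{lem}
\begin{proof}
The extreme eigenvalues of $K$ are continuous on the compact set
$\overline{\Omega}$, so the convex hull is a compact interval $[a,b]$.
Pointwise,
$a|\nabla u|^2\le K\nabla u\cdot\nabla\overline{u}\le b|\nabla u|^2$.
By~\eqref{T}, the Rayleigh quotient of $\mathcal{L}^{-1}\mathcal{A}$ takes its
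values in $[a,b]$, which therefore contains the spectrum.
\end{proof}

\section{Discussion}

The simplification comes from the matrix $S$. Without it,
estimate~\eqref{cs} leads to the bound $|(K(\bm{x}^0)-\lambda I)\bm{\xi}|$,
which vanishes only if $\lambda$ is an eigenvalue of $K(\bm{x}^0)$. The same
limitation is the reason for the separate treatment of the gaps
in~\cite{GNS2020,P2023}. One can instead freeze
$B=K(\bm{x}^0)-\lambda I$ and differentiate the plane wave twice, obtaining
\begin{equation}\nonumber
\nabla\cdot B\nabla u=e^{{\rm i}t\bm{\xi}\cdot\bm{x}}
\big(2{\rm i}t\,B\bm{\xi}\cdot\nabla\phi+\nabla\cdot B\nabla\phi\big).
\end{equation}
In $L^2$ this is in general of the same order $t$ as
$\Vert u\Vert_{\mathcal L}$. A further argument must then extract smallness in
$H^{-1}$ from the oscillation, and the error of freezing must be estimated as
well. With $S$, the vector $\bm{\xi}$ is an eigenvector of $K(\bm{x}^0)+S$
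for the eigenvalue $\lambda$, and both steps disappear.

Lemma~\ref{lem22} also yields the statements of Lemmas~2.2--2.4
of~\cite{P2023}, which allow discontinuous diagonal $K$. For the first, take
$\bm{\xi}=\bm{e}_i$; for the other two, take
$\bm{\xi}=\bm{e}_j\cos\theta+\bm{e}_m\sin\theta$ at a point of continuity.
Moreover, continuity served only to make $\Vert\phi M\bm{\xi}\Vert$ small.
If $\bm{x}^0$ is a Lebesgue point of a bounded measurable symmetric $K$, and
$\phi$ is a fixed bump function scaled to the ball $B_r(\bm{x}^0)$ and
normalized in $L^2$, then
\begin{equation}\nonumber
\Vert\phi M\bm{\xi}\Vert^2\le
Cr^{-d}\int_{B_r(\bm{x}^0)}\big|(K(\bm{x})-K(\bm{x}^0))\bm{\xi}\big|^2
\,{\rm d}\bm{x}\to0\qquad\text{as }r\to0.
\end{equation}
For such $K$, the spectrum therefore contains
$[\min_i\kappa_i(\bm{x}),\max_i\kappa_i(\bm{x})]$ for almost every
$\bm{x}\in\Omega$.

For discontinuous $K$ this is only an inclusion, and we do not determine what
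the interfaces of a piecewise constant coefficient add to the spectrum. Nor
does the argument describe how the eigenvalues of the discretized operators
are distributed~\cite{P2023}, or decide whether the spectral interval contains
eigenvalues of $\mathcal{L}^{-1}\mathcal{A}$~\cite{BNS2026}.

\end{document}
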